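# A Komlós–Major–Tusnády theorem for Hoeffding's permutation process, with an application to weighted bootstrapped deconvolution estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\pi$ be a uniform random permutation of $\{1,\dots,n\}$ and let $(a_{ij})$ be any array with $|a_{ij}|\le 1$. We couple the centered partial sums of $a_{i\pi(i)}$ with a Gaussian process having the same covariance, so that the maximal error is $O(\log n)$ and has an exponential tail. This order cannot be improved in general. No product form, smoothness, or lower bound on variances is assumed. The entries may also belong to a Hilbert space. The error in $N$ prescribed directions is then $O(\log(nN))$, with an absolute constant. As an application, we consider sequential deconvolution estimators with band-limited kernels in any fixed dimension. Every exchangeably weighted bootstrap of the underlying kernel sums can be coupled with the Gaussian weighted bootstrap, with an error equal to a logarithmic factor times the size of the kernel and the largest standardized weight.

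**Keywords:** Strong approximation, combinatorial central limit theorem, exchangeable weights, deconvolution.

**Mathematics Subject Classification:** 60F17, 62G09, 62G07

## 1 Introduction

Consider an $n\times n$ array $(a_{ij})$, a uniform random permutation $\pi$ of $\{1,\dots,n\}$, and the process

$$S_k=\sum_{i=1}^k b_{i\pi(i)},\quad k=1,\dots,n,\qquad\text{where } b_{ij}=a_{ij}-\frac1n\sum_{j'=1}^n a_{ij'}. \tag{1}$$

We ask how closely its whole path can be approximated by a Gaussian process.

Our motivation comes from Al-Sharadqah, Mojirsheibani and Pouliot (2020), who bootstrap the maximal deviation of kernel deconvolution estimators. They work with iid weights because Horváth et al. (2000) provide a Gaussian approximation for such weights at the rate of Komlós, Major and Tusnády (1975), abbreviated KMT. They leave more elaborate weighting schemes open. If the weights are merely exchangeable, as in Mason and Newton (1992), then, given the data and the ordered weights, the bootstrap is a process of the form (1).

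The endpoint $S_n$ is well understood. Hoeffding (1951) proved its asymptotic normality, Bolthausen (1984) obtained the Berry–Esseen bound, and Fang and Koike (2023) gave Wasserstein bounds. For the path, Barbour and Janson (2009) proved a functional central limit theorem, with error bounds for smooth functionals.

Strong approximations have mainly concerned sampling without replacement, where all rows of the array are equal. Einmahl and Mason (1992) obtained polynomial rates. The rate $\log n$ was reached by Chatterjee (2012) for the values $\pm1$, and by Bhattacharjee and Goldstein (2016) for values in a fixed finite set, with constants depending on that set. See Dimitrov and Wu (2021) for random walk bridges. For independent summands, Sakhanenko (1984) removed the assumption of identical distributions from the KMT theorem, and Zaitsev (1998) treated vectors, with constants depending on the dimension. Recent couplings for empirical and bootstrap processes are given by Cattaneo and Yu (2025) and Cattaneo et al. (2026). We know of no earlier logarithmic bound for general arrays.

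In this paper we prove the KMT inequality for every bounded array. Three settings in which the rows are unequal are the following.

(i) For $a_{ij}=c_i\,a(j)$, the process (1) is a sequential linear rank statistic under the null hypothesis. The result covers all bounded scores and regression constants, continuous or not.

(ii) In a completely randomized experiment, $a_{ij}$ is the contribution of unit $i$ when it occupies treatment slot $j$. With several treatments, the array need not have product form.

(iii) In the sequential weighted bootstrap, which is used in change-point analysis (see Burke (2010) for iid weights), $a_{ij}$ is the $j$th weight times the kernel centered at the $i$th observation. Here the entries are functions, which is why we allow Hilbert space values.

The proof draws on several known ideas. Transport along the heat flow comes from Otto and Villani (2000) and Kim and Milman (2012). The chaos expansion of the score is due to Bonis (2020); see also Fang and Koike (2023). Using a part of a sum that is already Gaussian to smooth the rest goes back to the Hungarian construction, and appears in Zhai (2018). Changes of covariance play a similar role in Eldan et al. (2020). We combine these ideas with a decomposition of $\pi$ by random matchings and with a multiresolution analysis built from the array, which takes the place of the Haar basis.

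## 2 Main results

### 2.1 Preliminaries

For comparison, we first recall the approximation available for iid weights.

**Theorem 1** *[Horváth et al. (2000).] Let $X_i$ be iid with distribution function $F$. Let $\xi_i$ be iid and independent of the data, with unit variance and a moment generating function that is finite near zero. Then there are Brownian bridges $B_n$ and positive constants $c_1,c_2,c_3$ such that, for all $x\ge0$,*

$$P\Big\{\sup_t\Big|\sum_{i=1}^n(\xi_i-\bar\xi)I\{X_i\le t\}-\sqrt n\,B_n(F(t))\Big|>c_1\log n+x\Big\}\le c_2e^{-c_3x}.$$

Our main result uses only the following assumption.

**Assumption A1.** We have $n\ge2$, and the $a_{ij}$ belong to a real Hilbert space and satisfy $|a_{ij}|\le1$.

The covariance of (1) is determined by

$$\operatorname{Cov}\big(\langle\theta,b_{i\pi(i)}\rangle,\langle\theta',b_{i'\pi(i')}\rangle\big)=\frac{\delta_{ii'}-1/n}{n-1}\sum_{j=1}^n\langle\theta,b_{ij}\rangle\langle\theta',b_{i'j}\rangle. \tag{2}$$

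### 2.2 The proposed approximation

**Theorem 2** *Suppose that assumption A1 holds, and let $\theta_1,\dots,\theta_N$ be unit vectors. Then $\pi$ can be coupled with a centered Gaussian process $(G_k)_{k\le n}$, having the same covariance as $(S_k)_{k\le n}$, so that for all $x\ge0$*

$$P\Big\{\max_{k\le n}\max_{\nu\le N}|\langle\theta_\nu,S_k-G_k\rangle|>C\big(\log(nN)+x\big)\Big\}\le e^{-x},$$

*where $C$ is an absolute constant. In particular, for every real array with $|a_{ij}|\le1$,*

$$P\Big\{\max_{k\le n}|S_k-G_k|>C(\log n+x)\Big\}\le e^{-x}.$$

The coupling depends on the array and on the directions, but not on $x$.

**Remark 1** The order $\log n$ cannot be improved. Let $n$ be even, $a_{ij}=(-1)^j$ and $m=\lfloor(\log n)/4\rfloor$. The increments of $S$ over $m$ steps are at most $m$. The steps of $G$ have the law of $(n/(n-1))^{1/2}(\xi_i-\bar\xi)$, with $\xi_i$ iid standard normal. With probability tending to one, the increment of $G$ over one of the $\lfloor n/m\rfloor$ disjoint windows of length $m$ exceeds $\sqrt{m\log n}\ge2m$. On this event, $\max_k|S_k-G_k|\ge m/2$ under every coupling.

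**Bootstrap weights**

Let $X_1,\dots,X_n$ be observations in $\mathbb R^d$ with any joint distribution, where $n\ge2$, and let $0<h\le1$.

**Assumption A2.** The weights $W_1,\dots,W_n$ are exchangeable, independent of the data, and almost surely not all equal.

Put $s^2=(n-1)^{-1}\sum_i(W_i-\bar W)^2$ and $R=\max_i|W_i-\bar W|/s$.

**Assumption A3.** The kernels $L_i(x)=\int e^{-\mathrm iu\cdot x}m_i(u)\,du$ are real valued, and $|m_i|\le m$ for a function $m$ that vanishes outside $[-1,1]^d$ and satisfies $0<\Lambda:=\int m<\infty$.

For deconvolution with a band-limited kernel $K$ and error density $\psi$, one takes $m_i(u)=(2\pi)^{-d}\phi_K(u)/\phi_\psi(u/h)$. The dependence on $i$ allows for heteroscedastic errors.

**Theorem 3** *Suppose that assumptions A2 and A3 hold. On an extended probability space there are iid standard normal variables $\xi_1,\dots,\xi_n$, independent of the data and of the ordered weights, with the following property. For every $x\ge0$, with conditional probability at least $1-2e^{-x}$ given the data and the ordered weights,*

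$$\max_{k\le n}\sup_{t\in[0,1]^d}\Big|\sum_{i=1}^k\Big\{\frac{W_i-\bar W}{s}-(\xi_i-\bar\xi)\Big\}L_i\Big(\frac{t-X_i}{h}\Big)\Big|\le C_d\,R\Lambda\big(\log(n/h)+x\big).$$

*The constant $C_d$ depends only on $d$.*

**Remark 2** In the setting of Al-Sharadqah et al. (2020), with $\phi_\psi$ free of zeros and of polynomial order $\beta$, we have $\Lambda=O(h^{-\beta})$. Their statistic $\widetilde\Gamma_{nn}$ therefore changes by $O_p(R\log n/\sqrt{nh})$, uniformly in $t$, when centered Gaussian weights are replaced by $(W_i-\bar W)/s$. Hence the Gumbel limit in their Theorem 2(i) transfers to any exchangeable scheme for which $R(\log n)^{3/2}/\sqrt{nh}\to_p0$. Multinomial and Dirichlet$(1,\dots,1)$ weights have $R=O_p(\log n)$. The factor $R$ comes from the boundedness in assumption A1. It does not appear in Theorem 1, and we do not claim that it is necessary.

## 3 Proofs

Throughout, $c$ and $C$ are positive absolute constants, and $\ell=\log(nN)$. Lemmas 1–5 are proved in the Appendix.

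PROOF OF THEOREM 2.

We may assume $n\ge16$, since otherwise an independent coupling suffices.

*Step 1: Reformulation.* Let $\mathcal L$ be the space of real functions on $\{1,\dots,n\}^2$, with $\langle g,g'\rangle=n^{-1}\sum_{i,j}g(i,j)g'(i,j)$ and norm $\|g\|$. We identify linear functionals with vectors of $\mathcal L$. For a symmetric operator $A$, put $A[g]=\langle g,Ag\rangle$. The statement "$A\le\kappa$ on $V$" means that $A[g]\le\kappa\|g\|^2$ for $g\in V$, and similarly for lower bounds.

Let $J$ be the orthogonal projection on the functions of the form $\alpha_i+\beta_j$, and put $g^\circ=g-Jg$. Define the random vector $\mathbf X$ by $\langle g,\mathbf X\rangle=\sum_ig^\circ(i,\pi(i))$. Its covariance is $\Sigma=\frac n{n-1}(I-J)$. Let $\mathcal F$ consist of the functions

$$f_{k\nu}(i,j)=I\{i\le k\}\langle\theta_\nu,b_{ij}\rangle-\frac1n\sum_{i'\le k}\langle\theta_\nu,b_{i'j}\rangle .$$

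Then $Jf_{k\nu}=0$ and $\langle f_{k\nu},\mathbf X\rangle=\langle\theta_\nu,S_k\rangle$. The process $S$ is a linear image of $\mathbf X$. By Markov's inequality and a union bound, it therefore suffices to couple $\mathbf X$ with $\mathbf G\sim\mathcal N(0,\Sigma)$ so that

$$E\exp\{\lambda\langle f,\mathbf X-\mathbf G\rangle\}\le e^{C\ell},\qquad f\in\mathcal F,\ |\lambda|\le c. \tag{3}$$

We say that a coupling of $Y$ and $Y'$ has *cost* $A(f)$ if

$$E\exp\{\lambda\langle f,Y-Y'\rangle\}\le\exp\{C\lambda^2A(f)\},\qquad f\in\mathcal F,\ |\lambda|\le c.$$

When a bounded number of couplings are glued together, their costs add, by Hölder's inequality. Adding noise with law $\mathcal N(0,\kappa J)$, or applying $I-J$, costs nothing.

*Step 2: Scales and three couplings.* For the operator $H$ in the next lemma, let $\Pi_t$ be its spectral projection on $[t,\infty)$. Let $V_t$ be the range of $\Pi_t$, and put $f^{<t}=f-\Pi_tf$.

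**Lemma 1** *There are an operator $H$ on $\mathcal L$ with $0\le H\le n$, a subspace $\mathcal H\subset\mathcal L$, and quadratic forms $Q_t$ on $\mathcal H$, $t>0$, with these properties.*

(a) *$\|g\|^2\le Q_t(g)$ and $\|g\|_\infty^2\le Q_t(g)/t$. Also $Q_t\le Q_{t'}\le(t'/t)^2Q_t$ for $t'\ge t$.*

(b) *$V_t\subset\mathcal H$, and $Q_t(g)\le2\|g\|^2$ for $g\in V_t$.*

(c) *For $f\in\mathcal F$ and $t>0$ we have $|f^{<t}|\le|g_1|+\dots+|g_4|$ pointwise, for some $g_a\in\mathcal H$ with $Q_t(g_a)\le Ct$.*

Call $\Delta\in\mathcal L$ *elementary* if $|\Delta(g)|\le2\|g\|_\infty$ for all $g$. For $f\in\mathcal F$ and elementary $\Delta$, Lemma 1 gives

$$\|f^{<t}\|^2\le Ct,\qquad\|f^{<t}\|_\infty\le C,\qquad\|\Pi_t\Delta\|^2\le8/t. \tag{4}$$

In the next two lemmas, $X=\sum_l\varepsilon_l\Delta_l$, where the $\varepsilon_l$ are independent symmetric signs and the $\Delta_l$ are fixed elementary vectors. We write $P$ for the covariance of $X$.

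**Lemma 2** *Let $Z\sim\mathcal N(0,D)$ be independent of $X$. Suppose that $D\ge\kappa/K$ and $P+D\le K\kappa$ on $V_t$, where $\kappa>0$ and $K\ge1$. Then $X+Z$ can be coupled with $\mathcal N(0,P+D)$ at cost*

$$I\{V_t\ne\{0\}\}+(P+D)[f^{<t}],$$

*with constants depending only on $K$.*

**Lemma 3** *Let $\Delta_l(g)=\frac12\{g(\omega_{l1})+g(\omega_{l2})-g(\omega_{l3})-g(\omega_{l4})\}$, with $J\Delta_l=0$. Suppose that*

$$P+J\ge\tfrac14\ \text{ on }V_\tau,\qquad\sum_l\sum_{a=1}^4g(\omega_{la})^2\le3Q_\tau(g)\ \text{ for }g\in\mathcal H. \tag{5}$$

*Then $X$ can be coupled with $\mathcal N(0,P)$ at cost $\tau+\log n$.*

For a symmetric operator $B$, define the triangular truncation

$$\mathcal T_t(B)=\sum_{s=t,2t,4t,\dots}(\Pi_s-\Pi_{2s})\,B\,\big(\Pi_t-\tfrac12\Pi_s-\tfrac12\Pi_{2s}\big).$$

**Lemma 4** *Let $A$ and $B$ be covariances, with $A\ge\kappa>0$ on $V_t$. Then $\mathcal N(0,A)$ and $\mathcal N(0,B)$ can be coupled at cost*

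$$\kappa^{-1}\|\mathcal T_t(B-A)f\|^2+(A+B)[f^{<t}].$$

*Step 3: Decomposing the permutation.* Fix $M\ge2$. Take independent uniform permutations $\sigma_1,\dots,\sigma_M,\pi_M$ and independent symmetric signs $\varepsilon_{ml}$. At level $m$, the $l$th pair of rows is $(\sigma_m(2l-1),\sigma_m(2l))$, for $l\le n/2$. One row is unmatched if $n$ is odd.

Obtain $\pi_{m-1}$ from $\pi_m$ by exchanging the columns assigned to the $l$th pair whenever $\varepsilon_{ml}=-1$. Each $\pi_m$ is uniform and independent of $\mathcal S=(\sigma_1,\dots,\sigma_M)$. We take $\pi=\pi_0$.

For $g\in\mathcal L$ put $g_{[1]}=g$. Obtain $g_{[m+1]}$ from $g_{[m]}$ by replacing both rows of each pair of level $m$ by their average. This operation commutes with $J$. If $(i,i')$ is the $l$th pair of level $m$, $j=\pi_m(i)$ and $j'=\pi_m(i')$, define

$$\Delta_{ml}(g)=\tfrac12\{g_{[m]}(i,j)+g_{[m]}(i',j')-g_{[m]}(i,j')-g_{[m]}(i',j)\}.$$

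These vectors are elementary and satisfy $J\Delta_{ml}=0$. With $\mathbf X_m=\sum_l\varepsilon_{ml}\Delta_{ml}$, we have

$$\sum_ig_{[m]}(i,\pi_{m-1}(i))=\langle g,\mathbf X_m\rangle+\sum_ig_{[m+1]}(i,\pi_m(i)). \tag{6}$$

Put $P_m[g]=\sum_l\Delta_{ml}(g)^2$ and $\Sigma_m=E(P_m\mid\mathcal S)$. If $z_1,\dots,z_n$ sum to zero and $(j,j')$ is a uniform pair of distinct indices, then $E(z_j-z_{j'})^2=2\sum z_r^2/(n-1)$. Applying this to the columns and then to the rows gives

$$\Sigma_m[g]=\frac n{n-1}\big(\|g^\circ_{[m]}\|^2-\|g^\circ_{[m+1]}\|^2\big),\qquad E\big(\|g^\circ_{[m+1]}\|^2\mid\sigma_1,\dots,\sigma_{m-1}\big)\le\tfrac12\|g^\circ_{[m]}\|^2. \tag{7}$$

Let $\eta_m=(4/5)^{m-1}$. For $\tau>0$ put $t_m=\tau/\eta_m$, and consider the following conditions.

- $(\mathrm C_0)$: $\ \Sigma_1+J\ge\frac14$ on $V_\tau$.
- $(\mathrm C_m)$, for $1\le m\le M$: $\ P_m\le5\eta_m$ on $V_{t_m}$ and, for every $f\in\mathcal F$,
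$$\|\mathcal T_{t_m}(P_m-\Sigma_m)f\|^2\le K\eta_m\tau,\qquad\sum_{k=m}^M(P_k+\Sigma_k)[f^{<t_k}]\le K\tau.$$
- $(\mathrm C_*)$: the vectors $\Delta_{1l}$ satisfy (5).

**Lemma 5** *There are absolute constants $K$ and $K_0$ such that, for every $\tau\ge K_0\ell$, all these conditions hold together with probability at least $1-e^{-c\tau}$.*

Let $\tau$ range over $\{2^rK_0\ell:r=0,1,\dots\}$, and define:

- $\tau_{M+1}$, the least value for which $(\mathrm C_0)$ holds;
- $\tau_m$, for $2\le m\le M$, the least value for which $(\mathrm C_0),(\mathrm C_m),\dots,(\mathrm C_M)$ hold;
- $\tau_1$, the least value for which all the conditions hold.

Then $\tau_{M+1}\le\dots\le\tau_1$, and Lemma 5 gives

$$Ee^{c\tau_1}\le e^{C\ell}. \tag{8}$$

We reveal $\mathcal S$ and $\pi_M$ first, and then the signs in the order $m=M,\dots,1$. Both $\tau_m$ and the $\Delta_{ml}$ are known before the signs of level $m$ are drawn.

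*Step 4: The coupling.* Write $\Pi_*=\Pi_{\tau_{M+1}}$. Given $\mathcal S$, let $\mathbf G_m\sim\mathcal N(0,\Sigma_m)$ and $Z\sim\mathcal N(0,\Pi_*(\Sigma_1+J)\Pi_*)$ be independent of each other and of the $\mathbf X_m$. Conditionally on $\mathcal S$, we couple consecutive laws in the chain

$$\sum_{m\ge1}\mathbf X_m,\qquad\mathbf G_1+\sum_{m\ge2}\mathbf X_m,\qquad Z+\sum_{m\ge2}\mathbf X_m,\qquad Z+\sum_{m\ge2}\mathbf G_m,\qquad\sum_{m\ge1}\mathbf G_m. \tag{9}$$

For the first link, condition on everything preceding the signs of level 1. Lemma 3 couples $\mathbf X_1$ with $\mathcal N(0,P_1)$. Add $\mathcal N(0,J)$ noise, use Lemma 4 with $A=\Sigma_1+J$, $B=P_1+J$, $\kappa=\frac14$ and $t=\tau_1$, and apply $I-J$. The total conditional cost is $\tau_1$. The resulting vector has conditional law $\mathcal N(0,\Sigma_1)$, so it is independent of the higher levels given $\mathcal S$.

For the second and fourth links, take $Z=\Pi_*(\mathbf G_1+\mathbf G_0)$, with an independent $\mathbf G_0\sim\mathcal N(0,J)$. The error in direction $f$ is $\langle f^{<\tau_{M+1}},\mathbf G_1+\mathbf G_0\rangle$. Since $\Sigma_1+J\le2I$, the conditional cost is $\tau_{M+1}$ by (4). By (8), these three links satisfy the analogue of (3).

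For the third link, put $\kappa_m=\sqrt{\eta_m}/40$, so that $\sum_{m\ge2}\kappa_m\le\frac14$. By $(\mathrm C_0)$, we may write $Z=Z_1+\dots+Z_M$ with conditionally independent Gaussian terms, where $Z_m\sim\mathcal N(0,\kappa_m\Pi_*)$ for $m\ge2$.

Proceed through $m=M,\dots,2$, conditioning on the past and putting $t=\tau_m/\eta_m$. By Lemma 2 and then Lemma 4, couple $\mathbf X_m+\Pi_tZ_m$ with $\mathcal N(0,\Sigma_m+\kappa_m\Pi_t)$. Add the independent vector $(\Pi_*-\Pi_t)Z_m$ to both. The output has conditional law $\mathcal N(0,\Sigma_m+\kappa_m\Pi_*)$, which depends only on $\mathcal S$. The outputs are therefore independent given $\mathcal S$, and their sum with $Z_1$ has the fourth law in (9).

The conditional cost at level $m$ is

$$A_m(f)=I\{t\le n\}+\sqrt{\eta_m}\,\tau_m+(P_m+\Sigma_m)[f^{<t}].$$

The first terms sum to at most $C\log n$, and the second to at most $C\tau_1$. For the third terms, group the levels by their value of $\tau_m$. The group with value $\tau$ contributes at most $K\tau$, by $(\mathrm C_m)$ at its lowest level. The possible values form a geometric sequence, so $\sum_mA_m(f)\le C\tau_1$.

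Let $e_m$ be the error at level $m$ in direction $f$. The $A_m(f)$ are predictable, so $\exp\sum_m\{2\lambda e_m-4C\lambda^2A_m(f)\}$ has mean at most one. The Cauchy–Schwarz inequality and (8) give, for $|\lambda|\le c$,

$$E\exp\Big\{\lambda\sum_me_m\Big\}\le\big(Ee^{C\lambda^2\tau_1}\big)^{1/2}\le e^{C\ell}.$$

Gluing the four links proves (3) for the two ends of (9), with constants free of $M$. By (6) and (7), their laws converge to those of $\mathbf X$ and $\mathbf G$ as $M\to\infty$. By Fatou's lemma, any weak limit of the couplings satisfies (3). □

PROOF OF THEOREM 3.

Condition on the data and on the ordered weights $w_1,\dots,w_n$. Then $W_i=w_{\pi(i)}$, with $\pi$ uniform. Regard the complex space $L^2(\mathbb R^d)$ as a real Hilbert space, and put, with $0/0=0$,

$$v_i(u)=\frac{e^{\mathrm iu\cdot X_i/h}m_i(u)}{\sqrt{\Lambda m(u)}},\qquad\theta_t(u)=e^{\mathrm iu\cdot t/h}\sqrt{m(u)/\Lambda}.$$

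Then $|v_i|\le1$, $|\theta_t|=1$ and $L_i((t-X_i)/h)=\Lambda\langle\theta_t,v_i\rangle$.

Apply Theorem 2 to $a_{ij}=(w_j-\bar W)v_i/(sR)$, with $t$ ranging over a grid of mesh at most $h/n$ having at most $(2n/h)^d$ points. By (2), we can realize $G_k=R^{-1}\sum_{i\le k}(\xi_i-\bar\xi)v_i$, with $\xi_i$ conditionally iid standard normal. This proves the bound on the grid.

Each $L_i$ is $\Lambda$-Lipschitz for the $\ell^1$ norm. Passing from the grid to $[0,1]^d$ therefore adds at most $d\Lambda(R+2\max_i|\xi_i|)$. Since $R\ge2^{-1/2}$, the normal tail bound absorbs this term outside an event of probability $e^{-x}$.

The admissible joint laws of $(\pi,\xi)$ form nonempty compact sets, with a closed graph as functions of the data and the ordered weights. They can therefore be selected measurably. □

## Appendix

We use the following published results.

*Hypercontractivity* (Janson (1997; Ch. 5)). An element $F$ of the $k$th Wiener chaos satisfies $\|F\|_p\le p^{k/2}\|F\|_2$ for $p\ge2$. If $\zeta,\zeta'$ are jointly Gaussian standard vectors with cross-covariance $3^{-1/2}I$, then $\|E(F(\zeta)\mid\zeta')\|_4\le\|F(\zeta)\|_2$.

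*Matrix discrepancy* (Kyng et al. (2020), refining Marcus et al. (2015)). For any finite family of vectors $u_l$ there are signs such that

$$\Big\|\sum_l\pm u_lu_l^\top\Big\|\le4\Big\|\sum_l|u_l|^2u_lu_l^\top\Big\|^{1/2}.$$

*Matrix Freedman inequality* (Tropp (2011)). Consider a martingale of symmetric $q\times q$ matrices starting at zero. Suppose that its increments have norm at most $b$ and its predictable variation has norm at most $v$. Then its final norm exceeds $C(\sqrt{vx}+bx)$ with probability at most $2qe^{-x}$.

We also use a *lifting* remark. Let each of $Y,Y'$ be a Rademacher sum plus an independent centered Gaussian vector, with covariances $A,B$. A coupling of $\Pi_tY$ and $\Pi_tY'$ extends to $Y$ and $Y'$ by sampling from conditional laws. The additional error is $\langle f^{<t},Y-Y'\rangle$, so the additional cost is $(A+B)[f^{<t}]$.

PROOF OF LEMMA 1:

Order the points $\omega=(i,j)$ lexicographically, and put

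$$v_\omega=\tfrac13\big(b_{ij},\ n^{-1/2}(b_{i'j})_{i'\le n}\big),$$

so that $|v_\omega|\le1$. A *cut* is a position between two consecutive points, or at either end. Every member of $\mathcal F$ is three times a difference of two functions of the form

$$f(\omega)=I\{\omega<\gamma\}\langle v_\omega,\theta\rangle,\qquad\gamma\text{ a cut},\ |\theta|\le1. \tag{10}$$

Given an input $r\in\mathcal L$ and a vector $\theta_0$, define a path $\psi$ on the cuts. It equals $\theta_0$ at the last cut, and $\psi_{\omega-}=\psi_{\omega+}+n^{-1}r(\omega)v_\omega$, where $\omega-$ and $\omega+$ are the cuts on either side of $\omega$. Its output is $g(\omega)=\frac12\langle v_\omega,\psi_{\omega-}+\psi_{\omega+}\rangle$. Then

$$|\psi_{\omega-}|^2-|\psi_{\omega+}|^2=2n^{-1}g(\omega)r(\omega). \tag{11}$$

The output is $g=\langle v_\cdot,\theta_0\rangle+Tr$, where

$$Tr(\omega)=\frac1n\sum_{\omega'}\big(I\{\omega'>\omega\}+\tfrac12I\{\omega'=\omega\}\big)\langle v_\omega,v_{\omega'}\rangle\,r(\omega').$$

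Put $H=(TT^*)^{1/2}$. The Hilbert–Schmidt bound gives $H\le n$. Let $\mathcal H$ be the space of outputs, and put

$$Q_t(g)=\|g\|^2+\min\{t|\theta_0|^2+t^2\|r\|^2\},$$

where the minimum is over all $(\theta_0,r)$ with output $g$.

By (11), $|\psi|^2\le|\theta_0|^2+2\|g\|\|r\|$ at every cut, which gives (a). If $g\in V_t$, then $g=Tr$ with $r=T^*H^{-2}g$ and $\|r\|\le\|g\|/t$. This gives (b).

For (c), let $f$ be as in (10). For any $g$, expanding the square gives

$$\Big|\frac1n\sum_{\omega<\gamma}g(\omega)v_\omega\Big|^2=\frac2n\sum_{\omega<\gamma}g(\omega)\,T^*g(\omega)\le2\|g\|\|Hg\|.$$

Taking $g=f^{<t}$, we find $\|g\|^4=\langle f,g\rangle^2\le2t\|g\|^2$. Thus $\|f^{<t}\|^2\le2t$ for every $t$. Summing over dyadic spectral bands shows that $r=-T^*H^{-2}\Pi_tf$ has $\|r\|^2\le8/t$.

Now $f^{<t}=f+Tr$ is the output of a path with input $r$, terminal value zero, and one extra jump of size $\theta$ at $\gamma$. By (11), this path has norm at most $C$.

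Keep the part of the path to the right of $\gamma$, and continue it leftward, without the jump, by the rule $r(\omega)=-g(\omega)/t$. At each point this is a solvable linear equation. By (11), the new part contributes at most $Ct$ to $\|g\|^2+t^2\|r\|^2$. We obtain $g_1\in\mathcal H$ that agrees with $f^{<t}$ to the right of $\gamma$ and has $Q_t(g_1)\le Ct$.

Likewise, keep the left part and continue it rightward by the rule $r=g/t$. The norm of the path does not increase along the continuation, so its terminal value is bounded. We obtain $g_2\in\mathcal H$ that agrees with $f^{<t}$ to the left of $\gamma$ and has $Q_t(g_2)\le Ct$. Hence $|f^{<t}|\le|g_1|+|g_2|$, which proves (c). □

PROOF OF LEMMA 2:

By lifting, it suffices to project on $V_t$ and to obtain cost one there. Replacing $X,Z,f,H$ by $X/\sqrt\kappa,\ Z/\sqrt\kappa,\ \sqrt\kappa f,\ \kappa H$ preserves the first and third bounds in (4). So we may take $\kappa=1$.

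Now multiply $X$, $Z$ and the $\Delta_l$ by $H$, keeping the same notation for them and for their covariances. Put $\theta=H^{-1}f$ and $B=P+D$. Then

$$K^{-1}H^2\le D\le B\le KH^2.$$

For $u>0$ put $D_u=D+uI$, $B_u=B+uI$, and $\Gamma_{ll'}=\langle\Delta_l,D_u^{-1}\Delta_{l'}\rangle$. Summing (4) over dyadic bands gives

$$\|\Gamma\|\le K^2,\qquad\delta:=\max_l\Gamma_{ll}\le C\sum_{s\text{ dyadic}}s^{-1}\min(1,s^2/u)\le Cu^{-1/2}. \tag{12}$$

Splitting $\theta$ at the spectral value $\sqrt u$ of $H$ gives $\theta=\theta'+\theta''$, with $\|\theta'\|^2\le Cu^{-1/2}$ and $B[\theta'']\le Cu^{1/2}$. Therefore $w=B^{1/2}B_u^{-3/2}\theta$ satisfies

$$\varsigma:=P[w]^{1/2}\le\|BB_u^{-3/2}\theta\|\le u^{-1/2}\|\theta'\|+u^{-1}B[\theta'']^{1/2}\le Cu^{-3/4}. \tag{13}$$

Let $U_u=X+Z_u$, with $Z_u\sim\mathcal N(0,D_u)$ independent of $X$. Write $p_u$ for its density, and put $\rho_u(y)=\nabla\log p_u(y)+B_u^{-1}y$ and $\gamma_l=\langle\Delta_l,D_u^{-1}Z_u\rangle$. Since $\nabla\log p_u(U_u)=-E(D_u^{-1}Z_u\mid U_u)$,

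$$\langle B_uw,\rho_u(U_u)\rangle=E\Big(\sum_l\langle w,\Delta_l\rangle(\varepsilon_l-\gamma_l)\,\Big|\,U_u\Big). \tag{14}$$

By (12), the $L^p$ norm of (14) is at most $C\sqrt p\,\varsigma$ for $p\ge2$. We improve this when $p\delta\le1$.

For bounded $\varphi$, flipping the $l$th sign gives

$$E\,\varepsilon_l\varphi(U_u)=\tfrac12E\,\varepsilon_l\{\varphi(U_u)-\varphi(U_u-2\varepsilon_l\Delta_l)\}.$$

Given the signs, a shift of $Z_u$ by $a\Delta_l$ has likelihood ratio $\sum_{k\ge0}a^k{:}\gamma_l^k{:}/k!$, where the colons denote Wick powers. Hence (14) equals $E(\sum_{k\ge2}F_k\mid U_u)$, with

$$F_k=\frac1{k!}\sum_l\langle w,\Delta_l\rangle(-2\varepsilon_l)^{k-1}{:}\gamma_l^k{:}\,.$$

We have $E({:}\gamma_l^k{:}\,{:}\gamma_{l'}^k{:})=k!\,\Gamma_{ll'}^k$. By Schur's inequality for entrywise products, the matrix $(\Gamma_{ll'}^k)$ has norm at most $K^2\delta^{k-1}$. Hypercontractivity, applied given the signs, yields

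$$\|F_k\|_p\le K\,p^{k/2}(4\delta)^{(k-1)/2}\varsigma/\sqrt{k!}.$$

The terms with $k\ge3$ thus total at most $Cp^{3/2}\delta\varsigma$. For $k=2$, the variable $E(F_2^2\mid\varepsilon)$ is the squared norm of a Hilbert-valued Rademacher sum, and its mean is at most $2\delta^2\varsigma^2$. Hypercontractivity and the Kahane–Khintchine inequality give $\|F_2\|_p\le Cp^{3/2}\delta\varsigma$. Consequently, for all $u>0$ and $p\ge2$,

$$\|\langle B_uw,\rho_u(U_u)\rangle\|_p\le C\sqrt p\,\min(1,pu^{-1/2})\,u^{-3/4}. \tag{15}$$

The right side has integral at most $Cp$ over $u>0$.

Solve $x'(u)=-\frac12\nabla\log p_u(x(u))$ with $x(0)=X+Z$. The field is Lipschitz, because $p_u$ is a finite mixture of nondegenerate Gaussian densities with a common covariance. By the heat equation, $x(u)$ has density $p_u$. The vector $y(u)=B_u^{-1/2}x(u)$ satisfies $y'(u)=-\frac12B_u^{-1/2}\rho_u(x(u))$.

Every vector of the finite-dimensional space $V_t$ satisfies the first bound in (4) with some constant. So (15) shows that $y(u)$ converges in $L^2$. Its limit is standard normal, because $B_u^{-1/2}U_u$ converges to that law. Thus $Y=B^{1/2}y(\infty)\sim\mathcal N(0,B)$, and (15) gives $\|\langle\theta,X+Z-Y\rangle\|_p\le Cp$ for all $p\ge2$. The error is centered, so the cost is one. □

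PROOF OF LEMMA 3:

*Selecting subsets.* We use repeated halving, as in Nitzan et al. (2016). For $t\ge\tau$, give $\mathcal H^4$ the squared norm $\sum_aQ_t(g_a)$, and consider the functionals

$$u_l(g_1,\dots,g_4)=\tfrac12\{g_1(\omega_{l1})+g_2(\omega_{l2})-g_3(\omega_{l3})-g_4(\omega_{l4})\}.$$

By Lemma 1(a) and (5), $|u_l|^2\le1/t$ and $\|\sum u_lu_l^\top\|\le3$.

Start from any index set $\mathcal R$. Repeatedly apply the matrix discrepancy theorem and keep the indices with a plus sign. Let $A_k$ be $2^k$ times the sum of $u_lu_l^\top$ over the set that remains after $k$ steps. Then $\|A_{k+1}-A_k\|\le4(2^k\|A_k\|/t)^{1/2}$. By induction, there is an absolute $K_1$ such that, if $t\ge K_12^j$, some $\mathcal I\subset\mathcal R$ satisfies

$$\Big\|2^j\sum_{l\in\mathcal I}u_lu_l^\top-\sum_{l\in\mathcal R}u_lu_l^\top\Big\|\le\frac1{128}. \tag{16}$$

Let $j_0$ be a large abs constant, chosen below. Put $t_j=\max(\tau,K_12^j)$, and let $j_1$ be the first $j>j_0$ with $t_j>n$. For $j=j_0+1,\dots,j_1$ in turn, select $\mathcal I_j$ by (16) with $t=t_j$, taking for $\mathcal R$ the indices not yet selected. Let $\mathcal I_{j_0}$ contain all the rest. Write $X^{(j)}$ for the Rademacher sum over $\mathcal I_j$, and $P^{(j)}$ for its covariance.

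Taking only one $g_a$ nonzero in (16) gives, for $j>j_0$,

$$P^{(j)}[g]\le\sum_{l\in\mathcal I_j}\sum_ag(\omega_{la})^2\le C2^{-j}Q_{t_j}(g),\qquad g\in\mathcal H, \tag{17}$$

with $C$ independent of $j_0$. By Lemma 1, the sets selected before $\mathcal I_j$ contribute at most $C2^{-j_0}$ to $P$ on $V_{t_j}$. Choose $j_0$ so that this is at most $1/16$. Taking $g_1=\dots=g_4\in V_{t_j}$ in (16), and using (5), we get

$$2^jP^{(j)}+J\ge\tfrac18\ \text{ on }V_{t_j},\qquad j>j_0. \tag{18}$$

After enlarging $C$, the bound (17) also holds for $j=j_0$, by (5).

*Building the Gaussian vector.* Put $B_{j_1+1}=0$ and $B_j=P^{(j)}+B_{j+1}/3$. Start with $Y_{j_1+1}=0$ and proceed through $j=j_1,\dots,j_0$.

Given $Y_{j+1}\sim\mathcal N(0,B_{j+1})$, let $Z_j$ be $Y_{j+1}/3$ plus fresh noise with law $\mathcal N(0,2B_{j+1}/9)$. Then $Z_j\sim\mathcal N(0,B_{j+1}/3)$, and $Z_j$ is independent of $Y_{j+1}-Z_j$. Draw the signs of $X^{(j)}$.

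Add $\mathcal N(0,2^{-j}J)$ noise to $Z_j$, and use Lemma 2 with $\kappa=2^{-j}$ and $t=t_{j+1}$. Its lower bound follows from (18) at index $j+1$, or is vacuous if $j=j_1$. For its upper bound, note that $Q_{t_k}\le4^{k-j}Q_t$ for $k\ge j$. Since $B_j=\sum_{k\ge j}3^{j-k}P^{(k)}$ and $\sum_r(2/3)^r<\infty$, (17) and Lemma 1(b, c) give

$$B_j\le C2^{-j}\ \text{ on }V_t,\qquad B_j[f^{<t}]\le C2^{-j}t.$$

After applying $I-J$, we have coupled $X^{(j)}+Z_j$ with some $Y_j\sim\mathcal N(0,B_j)$ at cost $1+2^{-j}\tau$. We draw $Y_j$ using only $X^{(j)}+Z_j$ and fresh randomness.

By induction, $Y_{j_0}$ and the differences $Y_{j+1}-Z_j$ are independent Gaussian vectors. Their sum $Y$ has covariance $B_{j_0}+\frac23\sum_{j>j_0}B_j=P$. Moreover,

$$\langle f,X-Y\rangle=\sum_je_j,\qquad e_j=\langle f,X^{(j)}+Z_j-Y_j\rangle.$$

Let $\Phi_j=E(\exp\{\lambda\sum_{k\le j}e_k\}\mid Y_{j+1})$ and $\Phi_{j_0-1}=1$. The construction depends on $Y_{j+1}$ only through $Z_j$, and the standardized versions of these two vectors have cross-covariance $3^{-1/2}I$. Hypercontractivity and Hölder's inequality give

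$$\|\Phi_j\|_4\le\big\|E(e^{\lambda e_j}\Phi_{j-1}\mid Z_j)\big\|_2\le\|e^{\lambda e_j}\|_4\,\|\Phi_{j-1}\|_4.$$

Iterating, we find that the total cost is $\sum_j(1+2^{-j}\tau)\le C(\log n+\tau)$. □

PROOF OF LEMMA 4:

By lifting, we may work on $V_t$. There $T=\mathcal T_t(B-A)$ satisfies $T+T^*=B-A$. Let $Y_0\sim\mathcal N(0,A-\kappa I)$ and $\zeta\sim\mathcal N(0,I)$ be independent. Then $Y=Y_0+\sqrt\kappa\,\zeta$ has covariance $A$, and $Y+\kappa^{-1/2}T^*\zeta$ has covariance $B+\kappa^{-1}T^*T$.

The latter vector can be split into independent Gaussian parts with covariances $B$ and $\kappa^{-1}T^*T$. Each of the two changes has variance $\kappa^{-1}\|Tf\|^2$ in direction $f$. □

For the proof of Lemma 5, call

$$F=\sum_{l\le n/2}\Phi_l\big(\sigma(2l-1),\sigma(2l)\big)$$

a *pair sum*, where $\sigma$ is a uniform permutation and the $\Phi_l$ take values in the symmetric $q\times q$ matrices. For odd $n$ we allow one further term depending on $\sigma(n)$.

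**Lemma 6** *Let $n\ge16$, $\|\Phi_l\|\le b$ and $v=\|\sum_lE\Phi_l^2\|$. Then*

$$P\{\|F-EF\|>C(\sqrt{vx}+bx)\}\le6qe^{-x}.$$

*If $q=1$ and $|\lambda|b\le1$, then $Ee^{\lambda(F-EF)}\le e^{C\lambda^2v}$.*

PROOF. The possible extra term is treated separately. Split the pairs into two nearly equal groups, and form the Doob martingale of each group by revealing one pair at a time. Before the $l$th pair is revealed, the set $\mathcal R$ of unused values has at least $n/2$ elements. If the revealed pair is $\mathbf j$, the martingale increment is the conditionally centered version of

$$\Phi_l(\mathbf j)-\frac1{(|\mathcal R|-2)(|\mathcal R|-3)}\sum_{l'>l}\ \sum_{\mathbf j'\cap\mathbf j\ne\emptyset}\Phi_{l'}(\mathbf j').$$

Here $l'$ runs over the group, and $\mathbf j'$ over the ordered pairs in $\mathcal R$.

The double sum has $O(n^2)$ terms, so the increment has norm at most $Cb$. A given $\mathbf j'$ meets $\mathbf j$ with probability $O(1/n)$. By operator convexity of the square, the conditional second moment of the increment is at most

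$$C\,E\Phi_l^2+Cn^{-1}\sum_{l'}E\Phi_{l'}^2.$$

The predictable variation therefore has norm at most $Cv$. The matrix Freedman inequality gives the first claim. The usual exponential bound for martingales with bounded increments, followed by Hölder's inequality, gives the second. □

When the $\Phi_l$ are nonnegative, we have $v\le b\|EF\|$.

PROOF OF LEMMA 5:

*Operator bounds.* Only the $O(\log n)$ levels with $t_m\le n$ need attention. Use Lemma 6 with $q\le n^2$ and $x=\delta\tau$, where $\delta$ is a small absolute constant.

On $V_{t_m}$, consider the forms $\Gamma_k[g]=\|g^\circ_{[k]}\|^2$. Given $\sigma_1,\dots,\sigma_{k-1}$, the difference $\Gamma_k-\Gamma_{k+1}$ is a pair sum in $\sigma_k$. By Lemma 1, its terms are nonnegative and have norm at most $C/t_m$. By (7), its mean lies between $\Gamma_k/2$ and $\Gamma_k$. Outside the exceptional event of Lemma 6,

$$\|\Gamma_{k+1}\|\le\tfrac12\|\Gamma_k\|+C\sqrt{\delta\eta_m\|\Gamma_k\|}+C\delta\eta_m\le\tfrac23\|\Gamma_k\|+C\delta\eta_m.$$

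Iteration gives $\|\Gamma_m\|\le2\eta_m$, and hence

$$\Sigma_m\le4\eta_m\ \text{ on }V_{t_m}. \tag{19}$$

The same bound, applied to $\Gamma_1-\Gamma_2$ on $V_\tau$, gives $\Sigma_1+J\ge\frac12-C\sqrt\delta$ there.

Given $\mathcal S$, the operator $P_m$ is a pair sum in $\pi_m$, and its terms have norm at most $8/t_m$ on $V_{t_m}$. On the event (19), and outside another exceptional event, $\|P_m-\Sigma_m\|\le C\sqrt\delta\,\eta_m$ on $V_{t_m}$. For small $\delta$ we obtain $(\mathrm C_0)$, the first part of each $(\mathrm C_m)$, and the first part of (5).

The sum in the second part of (5) is also a pair sum in $\pi_1$. Its mean is at most $2Q_\tau$ and its terms are at most $4Q_\tau/\tau$. Lemma 6, applied in $(\mathcal H,Q_\tau)$, proves that part. The exceptional events have total probability at most $Cn^2(\log n)^2e^{-\delta\tau}$.

*The triangular truncation.* Fix $m$ and $f$, and write $t=t_m$ and $\eta=\eta_m$. Condition on $\mathcal S$, assuming (19). For $s=t,2t,\dots$ put

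$$\varphi_s=\tfrac12(f^{<s}+f^{<2s})-f^{<t}\in V_t,\qquad y(\Delta)=\sum_s\Delta(\varphi_s)\,(\Pi_s-\Pi_{2s})\Delta.$$

By (4), $\|\varphi_s\|_\infty\le C$, $\|\varphi_s\|^2\le Cs$, and $\|y(\Delta)\|^2\le C/t$ for elementary $\Delta$. The vector to be bounded is

$$Y=\mathcal T_t(P_m-\Sigma_m)f=\sum_l\{y(\Delta_{ml})-Ey(\Delta_{ml})\}.$$

Define $\Xi[z]=\sum_lE\langle y(\Delta_{ml}),z\rangle^2$. We claim that

$$\operatorname{tr}\Xi\le C\eta\log n,\qquad\|\Xi\|\le C\eta. \tag{20}$$

The first bound follows from $\operatorname{tr}\Xi\le\sum_{s\le n}(8/s)\Sigma_m[\varphi_s]$ and (19).

For the second, put $z_s=(\Pi_s-\Pi_{2s})z$ and $H_s(\Delta)=\Delta(\varphi_s)\Delta(z_s)$, so that $\langle y,z\rangle=\sum_sH_s$. By (4), (19) and the Cauchy–Schwarz inequality,

$$|H_s|\le Cs^{-1/2}\|z_s\|,\qquad\sum_lE|H_s(\Delta_{ml})|\le C\eta\,s^{1/2}\|z_s\|.$$

For $s\le s'$ this gives

$$\sum_lE|H_sH_{s'}|(\Delta_{ml})\le C\eta\,(s/s')^{1/2}\|z_s\|\|z_{s'}\|.$$

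Summing over the dyadic values $s,s'$ proves (20).

We now use a Gaussian perturbation argument, as in Catoni and Giulini (2017). Let $\zeta$ be standard normal in $\mathcal L$, and put $\lambda=c_1\eta^{-1/2}$ with $c_1$ small. Let $\mathcal A$ be the set of $z$ such that $|\lambda\langle y(\Delta),z\rangle|\le1$ for all the possible values $\Delta$ of the $\Delta_{ml}$. There are at most $n^3$ such values.

Since $\lambda\|y(\Delta)\|\le Cc_1\tau^{-1/2}$, we have $P\{\zeta\in\frac12\mathcal A\}\ge\frac12$, and $\frac12\mathcal A$ contains the ball of radius $\sqrt\tau$. Lemma 6 and (20) give

$$E\big(I\{\zeta\in\mathcal A\}\,e^{\lambda\langle\zeta,Y\rangle}\big)\le Ee^{C\lambda^2\Xi[\zeta]}\le n^C.$$

For fixed $Y\neq0$, put $\mu=\sqrt\tau\,Y/\|Y\|$, so that $\mu+\frac12\mathcal A\subset\mathcal A$. Translate $\zeta$ by $\mu$ and use Jensen's inequality on the symmetric set $\frac12\mathcal A$. This shows that the expectation over $\zeta$ on the left is at least $\frac12\exp(\lambda\sqrt\tau\|Y\|-\tau/2)$. Therefore

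$$E\exp(\lambda\sqrt\tau\|Y\|)\le2n^Ce^{\tau/2},$$

and $P\{\|Y\|^2>K\eta\tau\}\le e^{-2\tau}$ for large $K$.

*The fine scales.* Here we reveal the levels in increasing order. The variables $\pi_0,(\sigma_1,\varepsilon_1),(\sigma_2,\varepsilon_2),\dots$ are independent. For $g$ with $Jg=0$, put

$$\mathcal E_m(g)=\sum_ig_{[m]}(i,\pi_{m-1}(i))^2+8\|g_{[m]}\|^2.$$

Neither $P_m[g]$ nor $\mathcal E_{m+1}(g)$ changes if $\pi_m$ is replaced by $\pi_{m-1}$ in its definition. Given the past, both are therefore pair sums in $\sigma_m$, with nonnegative terms bounded by $C\|g\|_\infty^2$.

Let $i'$ denote the partner of a matched row $i$. The conditional mean of $\sum_ig_{[m]}(i',\pi_{m-1}(i))^2$ is at most $2\|g_{[m]}\|^2$, and any given row is unmatched with probability at most $1/n$. Convexity of the square and (7) yield

$$E(\mathcal E_{m+1}(g)\mid\text{past})\le\tfrac58\mathcal E_m(g),\qquad E(P_m[g]\mid\text{past})\le\mathcal E_m(g).$$

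Fix $f\in\mathcal F$, and put

$$g^{(k)}=(f^{<t_k})^\circ,\qquad\mathcal V_m=\sum_{k=m}^M(3/4)^{k-m}\mathcal E_m(g^{(k)}),\qquad\mathcal V_{M+1}=0.$$

By (4), $\mathcal V_{m+1}+P_m[f^{<t_m}]/12$ is a pair sum with terms in $[0,C]$. Its conditional mean is at most $(\frac56+\frac1{12})\mathcal V_m$. For a small absolute $\lambda>0$, Lemma 6 gives

$$E\big(\exp\{\lambda\mathcal V_{m+1}+\lambda P_m[f^{<t_m}]/12\}\mid\text{past}\big)\le e^{\lambda\mathcal V_m}.$$

Finally, $\mathcal V_1$ is a pair sum in $\pi_0$ with terms in $[0,C]$, and its mean is at most $C\sum_k(3/4)^{k-1}t_k\le C\tau$. Hence

$$E\exp\Big\{c\sum_mP_m[f^{<t_m}]\Big\}\le e^{C\tau}.$$

By Jensen's inequality, the same holds with $\Sigma_m$ in place of $P_m$. So for large $K$, the last inequality of $(\mathrm C_1)$ fails for this $f$ with probability at most $e^{-2\tau}$. That inequality implies the corresponding one in every $(\mathrm C_m)$.

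A union bound over $f\in\mathcal F$ and over the $O(\log n)$ relevant levels completes the proof when $K_0$ is large. □

## References

Al-Sharadqah A, Mojirsheibani M, Pouliot W (2020) On the performance of weighted bootstrapped kernel deconvolution density estimators. Stat Papers. doi:10.1007/s00362-018-1006-0

Barbour AD, Janson S (2009) A functional combinatorial central limit theorem. Electron J Probab 14:2352–2370

Bhattacharjee C, Goldstein L (2016) On strong embeddings by Stein's method. Electron J Probab 21. arXiv:1505.03199

Bolthausen E (1984) An estimate of the remainder in a combinatorial central limit theorem. Z Wahrsch Verw Gebiete 66:379–386

Bonis T (2020) Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. Probab Theory Relat Fields 178:827–860

Burke MD (2010) Approximations for a multivariate hybrid process with applications to change-point detection. Math Methods Stat 19:121–135

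Catoni O, Giulini I (2017) Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747

Cattaneo MD, Masini RP, Underwood WG (2026) Higher-order Yurinskii coupling. arXiv:2611.41795

Cattaneo MD, Yu RR (2025) Strong approximations for empirical processes indexed by Lipschitz functions. Ann Stat 53. arXiv:2406.04191

Chatterjee S (2012) A new approach to strong embeddings. Probab Theory Relat Fields 152:231–264

Dimitrov E, Wu X (2021) KMT coupling for random walk bridges. Probab Theory Relat Fields 179:649–732

Einmahl U, Mason DM (1992) Approximations to permutation and exchangeable processes. J Theor Probab 5:101–126

Eldan R, Mikulincer D, Zhai A (2020) The CLT in high dimensions: quantitative bounds via martingale embedding. Ann Probab 48:2494–2524

Fang X, Koike Y (2023) From $p$-Wasserstein bounds to moderate deviations. Electron J Probab 28

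Hoeffding W (1951) A combinatorial central limit theorem. Ann Math Stat 22:558–566

Horváth L, Kokoszka P, Steinebach J (2000) Approximations for weighted bootstrap processes with an application. Stat Probab Lett 48:59–70

Janson S (1997) Gaussian Hilbert Spaces. Cambridge University Press

Kim YH, Milman E (2012) A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math Ann 354:827–862

Komlós J, Major P, Tusnády G (1975) An approximation of partial sums of independent RV's, and the sample DF. I. Z Wahrsch Verw Gebiete 32:111–131

Kyng R, Luh K, Song Z (2020) Four deviations suffice for rank 1 matrices. Adv Math 375:107366

Marcus AW, Spielman DA, Srivastava N (2015) Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. Ann Math 182:327–350

Mason DM, Newton MA (1992) A rank statistics approach to the consistency of a general bootstrap. Ann Stat 20:1611–1624

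Nitzan S, Olevskii A, Ulanovskii A (2016) Exponential frames on unbounded sets. Proc Am Math Soc 144:109–118

Otto F, Villani C (2000) Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J Funct Anal 173:361–400

Sakhanenko AI (1984) Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. Trudy Inst Mat 3:4–49

Tropp JA (2011) Freedman's inequality for matrix martingales. Electron Commun Probab 16:262–270

Zaitsev AY (1998) Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. ESAIM Probab Stat 2:41–108

Zhai A (2018) A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. Probab Theory Relat Fields 170:821–845
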